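# Scheduling Unrelated Parallel Machines by Raising Prices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Each of $n$ jobs must be placed on one of $m$ machines, job $j$ takes a positive integral time $p_{ij}$ on machine $i$, and the largest machine load is to be minimized. Lenstra, Shmoys, and Tardos showed that a schedule within a factor 2 of the optimum can be found in polynomial time. They derived this from a theorem on rounding the vertices of a linear program.

We give a short proof of both results from first principles. Every machine carries an integer price between 0 and $n$. An overloaded machine gives up a job that would be cheaper elsewhere, and if it has no such job, it raises its price by one. The analysis consists of two invariants and one summation. It uses no linear programming algorithm, no property of vertices, and no result on matchings or flows.

## 1. INTRODUCTION

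An approximation algorithm that rounds the solution of a linear program often has a short analysis, because much of the work is left to general theory. One theorem supplies the fractional solution, and others supply the structure that allows it to be rounded. We show that for one of the best known algorithms of this kind, the same guarantee has a short proof that needs none of this theory.

The problem is to assign $n$ jobs to $m$ *unrelated* machines. Job $j$ takes a positive integral time $p_{ij}$ on machine $i$. A *schedule* places each job on one machine, the *load* of a machine is the total time of its jobs, and the *makespan* is the largest load. The main result of Lenstra, Shmoys, and Tardos [1987] is a polynomial algorithm whose makespan is at most twice the minimum. It rests on their rounding theorem: a fractional schedule that meets given deadlines, and uses no processing time above $t$, can be made integral at the expense of extending each deadline by $t$. We reprove these two results in full. We do not revisit their other results, or the refinement of the factor to $2-1/m$ by Shchepin and Vakhania [2005].

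The original proof computes a vertex of the linear relaxation, shows by a rank argument that its support is a pseudoforest, and matches the fractional jobs to distinct machines. The last step can be shortened by an appeal to Hall's theorem. Shmoys and Tardos [1993] start from any fractional solution, sort the jobs on each machine into slots, and invoke the integrality of the bipartite matching polytope; their method also accommodates assignment costs. Other proofs use iterative relaxation [Lau, Ravi, and Singh 2011] or dependent randomized rounding [Kumar, Marathe, Parthasarathy, and Srinivasan 2009]. Each of these needs linear algebra or matching theory to round, and a polynomial algorithm for the linear program to have something to round. Solving the program approximately gives a factor $2+\epsilon$ and still requires a rounding stage [Plotkin, Shmoys, and Tardos 1995; Li 2023; Bernstein, Gupta, and Wang 2026].

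The closest earlier work is that of Gairing, Monien, and Woclaw [2007], who obtained the factor 2 without solving a linear program. They maintain an integral schedule together with node potentials, and use the surplus of an overloaded machine to absorb the error in an approximate optimality condition. We use these ideas as well. Their algorithm, however, is a minimum cost flow method that pushes unsplittable jobs through a generalized network, with a blocking flow subroutine. Ours involves no network and no paths.

Our loop also has antecedents. The rule of transferring a misplaced item if there is one, and raising a dual variable otherwise, was used by Chakrabarty and Goel [2010] for budgeted allocation, with a loss of $\epsilon$ in the guarantee. It is in the tradition of the auction algorithm of Bertsekas [1988] and the push-relabel algorithm of Goldberg and Tarjan [1988], and our invariant (2) is a form of Bertsekas's approximate complementary slackness.

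What we add is the observation that, if prices start at zero and rise in unit steps, this rule proves the rounding theorem by itself, with no $\epsilon$ and no scaling. The unit steps cause an error of at most $t$ per job, or $nt$ in all, and a single overloaded machine of price $n$ outweighs that error. This one comparison replaces both the solution of the linear program and its rounding. None of the results cited above is used in the proofs.

## 2. THE ROUNDING THEOREM

Suppose that each machine $i$ has a deadline $d_i$, and that job $j$ may be placed on machine $i$ only if $(i,j)$ belongs to a given set $E$. Such a machine is *admissible* for $j$. There is a variable $x_{ij}$ for each $(i,j)\in E$, and sums involving these variables range over pairs in $E$.

**THEOREM 1 (ROUNDING THEOREM).** *Let the $p_{ij}$, the $d_i$, and $t$ be nonnegative integers, with $p_{ij}\le t$ for all $(i,j)\in E$. There is a polynomial algorithm that either correctly reports that the linear program*

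$$
\begin{aligned}
&\textstyle\sum_i x_{ij}=1 &&\text{for } j=1,\dots,n,\\
&\textstyle\sum_j p_{ij}x_{ij}\le d_i &&\text{for } i=1,\dots,m,\\
&x_{ij}\ge 0 &&\text{for } (i,j)\in E
\end{aligned}
\tag{LP}
$$

*is infeasible, or finds a solution $\bar x$ of the integer program*

$$
\begin{aligned}
&\textstyle\sum_i x_{ij}=1 &&\text{for } j=1,\dots,n,\\
&\textstyle\sum_j p_{ij}x_{ij}\le d_i+t &&\text{for } i=1,\dots,m,\\
&x_{ij}\in\{0,1\} &&\text{for } (i,j)\in E.
\end{aligned}
\tag{IP}
$$

*Proof.* If some job has no admissible machine, then (LP) is infeasible. Otherwise, place each job on any admissible machine, and give each machine $i$ the *price* $y_i=0$. Write $L_i$ for the current load of machine $i$, and call $i$ *overloaded* if $L_i>d_i+t$. Job $j$ *costs* $y_ip_{ij}$ on machine $i$, and its least cost at the current prices is

$$c_j=\min\{\,y_ip_{ij} : (i,j)\in E\,\}.$$

The algorithm is the following loop.

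> While there is an overloaded machine $i$ with $y_i<n$:
>
> - if some job $j$ on $i$ costs more than $c_j$ there, *move* it to an admissible machine where it costs $c_j$;
> - otherwise, *raise* $y_i$ by 1.

There are at most $mn$ raises. A job that has moved cannot move again until some price changes, so there are at most $n(mn+1)$ moves. The loop therefore ends in polynomial time.

Two invariants hold throughout:

$$\text{if } y_i>0, \text{ then } L_i>d_i; \tag{1}$$

$$\text{if job } j \text{ is on machine } i, \text{ then } (y_i-1)\,p_{ij}\le c_j. \tag{2}$$

For (1), note that a machine raises its price or loses a job only when its load exceeds $d_i+t$, and that the lost job takes time at most $t$. For (2), note that $y_ip_{ij}=c_j$ when $j$ is placed on $i$, and again just before each raise of $y_i$ while $j$ stays there, and that $c_j$ never decreases.

If no machine is overloaded at the end, then the schedule is a solution of (IP). Otherwise some overloaded machine $h$ has $y_h=n$, and we report that (LP) is infeasible. To justify this, suppose that $x$ is a solution of (LP). Summing (2) over the jobs, and bounding each minimum $c_j$ by a weighted average, we obtain

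$$\sum_i (y_i-1)L_i\;\le\;\sum_j c_j\;\le\;\sum_j\sum_i x_{ij}\,y_ip_{ij}\;\le\;\sum_i y_id_i. \tag{3}$$

Since each of the $n$ jobs takes time at most $t$, it follows that

$$\sum_i y_i(L_i-d_i)\;\le\;\sum_i L_i\;\le\;nt.$$

By (1), every term on the left is nonnegative, and the term of machine $h$ alone exceeds $nt$. This is a contradiction. □

When $E$ consists of all pairs with $p_{ij}\le t$, (LP) and (IP) are the programs of Lenstra, Shmoys, and Tardos. Their theorem states that any vertex $\tilde x$ of (LP) can be rounded to a solution of (IP) in polynomial time. To obtain this statement, let $\tilde x$ be any feasible solution, vertex or not, and apply Theorem 1 with $E=\{(i,j):\tilde x_{ij}>0\}$. The restricted linear program is feasible, so the algorithm returns a solution $\bar x$ of (IP). It is a rounding of $\tilde x$: it is 0 wherever $\tilde x$ is 0, and hence 1 wherever $\tilde x$ is 1.

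## 3. THE APPROXIMATION ALGORITHM

It remains to search for the right deadline, in the manner of Hochbaum and Shmoys [1987] and Lenstra, Shmoys, and Tardos [1987]. Let $C^*$ be the minimum makespan, which is a positive integer. To *test* an integer $d$, apply Theorem 1 with

$$d_1=\dots=d_m=t=d,\qquad E=\{(i,j):p_{ij}\le d\}.$$

A schedule of makespan at most $d$ would be a solution of (LP). Hence the test either yields a schedule of makespan at most $2d$ or shows that $d<C^*$.

We maintain integers $l<u$, with $l<C^*$, and a stored schedule of makespan at most $2u$. Initially the stored schedule is arbitrary, $u$ is its makespan $U$, and $l=0$. While $u>l+1$, test $d=\lfloor (l+u)/2\rfloor$. If the test yields a schedule, store it and set $u=d$; if not, set $l=d$. After at most $\lceil\log_2 U\rceil$ tests we have $u=l+1\le C^*$, so the stored schedule has makespan at most $2C^*$. This completes the proof of the main theorem.

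**THEOREM 2.** *For any number of unrelated parallel machines and positive integral processing times, a schedule with makespan at most twice the minimum can be computed in time polynomial in the size of the input.*

The factor 2 is attained by this algorithm. Take two unit jobs and two identical machines, and start with both jobs on the first machine. No machine is overloaded for $d=1$, so the output has makespan 2, whereas $C^*=1$.

We close with a remark on the running time, which is not needed for either theorem. In a test, the price ceiling $n$ may be replaced by $m+1$. Indeed, suppose that (LP) is feasible, and let $S$ be the set of machines with positive price. Summing (2) over the jobs on these machines only, and continuing as in (3), gives $\sum_{i\in S}(y_i-1)L_i\le d\sum_{i\in S}y_i$. Therefore

$$\sum_{i\in S}(y_i-1)(L_i-d)\;\le\;md.$$

All terms are nonnegative by (1), and an overloaded machine of price $m+1$ would contribute more than $md$. Thus the test remains correct, and it makes at most $m(m+1)$ raises.

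For each job, keep its admissible machines in a heap ordered by cost. Also keep a list of the overloaded machines and, for each machine, a list of its jobs that are cheaper elsewhere. A raise changes at most one key in each heap, so for $m\ge2$ the heaps and lists can be updated in $O(n\log m)$ operations. Each of the at most $n$ moves between consecutive raises takes $O(1)$ operations. A test therefore requires $O(m^2n\log m)$ arithmetic operations and comparisons.
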